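# On the number of criterion evaluations needed for consistent variable selection in high-dimensional multivariate linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a normal multivariate linear regression with $n$ observations, $p$ responses and $k$ explanatory variables, a standard consistent selection method uses the $k$ values of the generalized $C_p$ criterion obtained by deleting one variable at a time. We ask how many values are needed. We study sequential methods that see the data only through criterion values, rounded to an arbitrarily large finite number of significant digits. Consistency is required uniformly over designs, covariance matrices and models with at most $s$ true variables, each with non-centrality at least $\delta$, where $s$ and $\delta$ are given. Suppose that $k\to\infty$, $(p+k)/n\to c<1$ and $\delta\gg\sqrt{p\log k}+\log k$. If $k/s\to\infty$ and $\delta$ is at least of order $n$, the minimum number is asymptotically $s\log_2(k/s)$. If $s$, $k/s$ and $p/\log k$ diverge, we determine the minimum, with its constant, for weaker signals as well. If $s/k\to\rho$, deleting one variable at a time is asymptotically optimal exactly when $\rho\ge(3-\sqrt5)/2$.

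## 1 Introduction

Multivariate linear regression relates several responses to a common set of explanatory variables. Let $\boldsymbol Y$ be an $n\times p$ response matrix and $\boldsymbol X$ a non-stochastic $n\times k$ matrix of rank $k$, with $N=n-p-k+1>4$. The model is

$$\boldsymbol Y\sim N_{n\times p}(\boldsymbol X\boldsymbol\Theta,\boldsymbol\Sigma\otimes\boldsymbol I_n),\tag{1}$$

where $\boldsymbol\Theta$ and the positive definite matrix $\boldsymbol\Sigma$ are unknown. The true subset $j_*\subset\omega=\{1,\dots,k\}$ indexes the non-zero rows of $\boldsymbol\Theta$.

A common tool for finding $j_*$ is the generalized $C_p$ ($GC_p$) criterion (Nagai *et al.*, 2012). A full search evaluates it at $2^k-1$ subsets. The method of Zhao *et al.* (1986) and Nishii *et al.* (1988), known as the ZKB or knock-one-out method, compares the full model with only $k$ subsets. Oda and Yanagihara (2019) proved its consistency, for suitable penalties and non-centralities at least of order $n$, under the framework

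$$n\to\infty,\qquad (p+k)/n\to c\in[0,1).\tag{2}$$

Bai *et al.* (2018, 2023) obtained strong consistency and limit distributions without normality, again using all $k$ deletions. To handle dummy variables, Oda and Yanagihara also allowed prescribed groups of variables to be deleted together. Groups could instead be chosen to save evaluations. This raises the question of how far the reduction from $2^k-1$ to $k$ can be continued.

Pooling is an old idea (Dorfman, 1943). It has been used for factor screening (Watson, 1961), hierarchical testing in regression (Meinshausen, 2008) and feature selection (Zhou *et al.*, 2014). In group testing, each test reports without error whether a pool contains one of $s$ defective items. When $s=o(k)$, about $s\log_2(k/s)$ sequential tests are necessary and sufficient (Hwang, 1972). For pools limited to size $m$, Gebhard *et al.* (2022) gave bounds of about $k/m$ from below and $k/m+s\log_2m$ from above. For sequential noisy measurements of single coordinates, Castro (2014) and Malloy and Nowak (2014) showed that the required signal depends on $\log s$ rather than $\log k$. These results do not settle our question. Criterion values are real numbers, their errors are dependent and grow with the pool, and repeating an evaluation repeats its error. To our knowledge, the minimum number of evaluations has not been studied.

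This paper determines that number under (2), for methods that see only rounded criterion values and are uniformly consistent over all designs. Let $s$ bound the number of true variables, and let $\delta\gg\sqrt{p\log k}+\log k$ bound their non-centralities from below. Put $\sigma^2=2p(n-k)/N$ and $h(x)=-x\log_2x-(1-x)\log_2(1-x)$, and define

$$q_1=s\log_2\frac ks,\qquad q_2=\frac{2\sigma^2k\log s}{\delta^2},\qquad q_*=\min_{1/2\le x<1}\max\Big\{\frac{q_1}{h(x)},\frac{q_2}{x}\Big\}.\tag{3}$$

As $k\to\infty$, we prove the following.

- If $k/s\to\infty$ and $\liminf\delta/n>0$, the minimum is asymptotically $q_1$, which is $o(k)$.
- If $s$, $k/s$ and $p/\log k$ diverge, the minimum is asymptotically $q_*$. When also $q_2/q_1\to\infty$, this remains true for methods that know $\boldsymbol X$ and receive exact values.
- If $s/k\to\rho$, the minimum is asymptotically $k$ if and only if $\rho\ge(3-\sqrt5)/2$. The constant is the cutoff that Ungar (1960) found for group testing.

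We count evaluations, which is the relevant cost when each value requires a separate call to a fitting routine or to the holder of the data. We make no claim about CPU time with full access to the data, where Oda and Yanagihara obtain all $k$ deletions from one fit.

Section 2 defines the class of methods and states the assumptions. Section 3 gives a method attaining $q_*$, the lower bounds, and the result for dense models. Section 4 illustrates (3). Proofs are in the Appendix.

## 2 Preliminaries

For $j\subset\omega$, let $|j|$ be its size, let $\omega_j=\omega\setminus j$, and let $\boldsymbol P_j$ project onto the span of the columns of $\boldsymbol X$ indexed by $j$. With $\boldsymbol S_\omega=\boldsymbol Y'(\boldsymbol I_n-\boldsymbol P_\omega)\boldsymbol Y/(n-k)$ and a known $\alpha>0$, the criterion is

$$GC_p(j)=\mathrm{tr}\{\boldsymbol Y'(\boldsymbol I_n-\boldsymbol P_j)\boldsymbol Y\boldsymbol S_\omega^{-1}\}+\alpha p|j|.$$

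The penalty and $GC_p(\omega)$ are non-random. Hence evaluating the criterion after deleting a *pool* $j$ amounts to evaluating

$$K(j)=GC_p(\omega_j)-GC_p(\omega)+\alpha p|j|=\mathrm{tr}(\boldsymbol Y'\boldsymbol\Pi_j\boldsymbol Y\boldsymbol S_\omega^{-1}),\qquad\boldsymbol\Pi_j=\boldsymbol P_\omega-\boldsymbol P_{\omega_j}.$$

We also use the centered version

$$V(j)=\frac{N-2}{n-k}K(j)-p|j|.$$

Values are reported in floating-point form. For an integer $e$ and $2^e\le x<2^{e+1}$, put $[x]_b=2^{e-b}\lfloor2^{b-e}x\rfloor$, and put $[0]_b=0$. Here $b=b_n\ge2\log_2n$ is any sequence of integers, however fast it grows.

Next, let $\boldsymbol M=\boldsymbol X\boldsymbol\Theta\boldsymbol\Sigma^{-1/2}$. The non-centrality of variable $\ell$ is $\delta_\ell=\|\boldsymbol\Pi_{\{\ell\}}\boldsymbol M\|^2$, in the Frobenius norm. Let $\mathcal M(s,\delta)$ be the set of all $(\boldsymbol X,\boldsymbol\Theta,\boldsymbol\Sigma)$ with $|j_*|\le s$ and $\delta_\ell\ge\delta$ for every $\ell\in j_*$.

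**Definition 2.1.** *A search method with budget $q$ chooses at most $q$ pools in turn, receives $[K(j)]_b$ for each pool $j$, and returns a subset $\hat j$. Its choices may depend on $(n,p,k,s,\delta,b)$, on earlier answers and on independent randomization, but not otherwise on $(\boldsymbol X,\boldsymbol Y)$. It is consistent if $\sup_{\mathcal M(s,\delta)}P(\hat j\ne j_*)\to0$.*

Full search, stepwise selection and the ZKB method all access the data through criterion values in this way.

Throughout, (2) holds and $k\to\infty$, so that $\sigma^2\asymp p$. Each result states which of the following it uses.

Assumption A1. $\delta/(\sqrt{p\log k}+\log k)\to\infty$.

Assumption A2. $k/s\to\infty$.

Assumption A3. $s\to\infty$ and $p/\log k\to\infty$.

The signal condition of Oda and Yanagihara corresponds to $\liminf\delta/n>0$, which implies A1. The condition on $p$ in A3 is used only for lower bounds.

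Finally, let $x_*$ be the minimizer in (3). Since $h(x)\ge2(1-x)$ on $[1/2,1]$,

$$\max\{q_1,q_2\}\le q_*\le\max\{q_1,\ q_2+q_1/2\}.\tag{4}$$

Moreover, $q_*=q_1$ if and only if $q_2\le q_1/2$.

## 3 Main Results

### 3.1 Proposed Selection Method

A method has two tasks. Locating the true variables takes about $q_1$ bits. Clearing the other variables takes about $q_2$ pools, because a pool larger than $k/q_2$ can hide a true variable in its noise. Our method works on both tasks in the same evaluations. It arranges that a fraction of about $x_*$ of them clear a pool, while each yields about $h(x_*)$ bits.

Fix $\varepsilon\in(0,1/100]$ and a sequence $\lambda\to\infty$ with $\log s\le\lambda\le\log k$. A pool is *positive* if $V(j)$, computed from $[K(j)]_b$, exceeds $3\varepsilon\delta$, and *negative* otherwise. Fix an even integer $t\ge1/\varepsilon$ with $\log_2(t+1)\le\varepsilon th(\varepsilon)$, and set

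$$w=\lceil t\max\{1-x_*,\varepsilon\}\rceil,\qquad g=\binom tw,$$

$$m_0=\Big\lfloor\min\Big\{\frac{(1-14\varepsilon)\delta^2}{2\sigma^2\lambda},\frac ks\Big\}\Big\rfloor,\qquad m_1=\Big\lfloor\frac{\varepsilon^2\delta^2}{12\sigma^2\log k}\Big\rfloor.$$

Under A1 and A2, both $m_0$ and $m_1$ diverge, while $2\le g\le2^t$.

Order $\omega$ uniformly at random and cut it into $G=\lceil k/m_0\rceil$ consecutive *blocks* of size $m_0$, the last possibly smaller. Each block is the root of a tree whose nodes are subsets of $\omega$. A node $a$ with $|a|\ge2$ is split into $g$ parts whose sizes differ by at most one, and the non-empty parts are its children. The children are labelled by distinct $w$-element subsets of $\{1,\dots,t\}$. Let $H_i(a)$ be the union of the children whose labels contain $i$. A node is *small* if $|a|\le m_1$ and *large* otherwise.

Initially the blocks wait in a queue in their order, no node is active, and $\hat j=\emptyset$. To *examine* a node is to evaluate it and make it active if it is positive. An examined block leaves the queue.

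**Definition 3.1.** *The pooled ZKB method repeats the following until the queue is empty and no node is active.*

1. *If no node is active, examine the first block in the queue.*
2. *Otherwise, take an active node $a$ and deactivate it. If $|a|=1$, add its element to $\hat j$. If $a$ is large, examine all its children. If $a$ is small and $|a|\ge2$, perform a round at $a$.*

*In a round, let $D_1,\dots,D_t$ be the first $t$ blocks in the queue, padded with empty sets if necessary. Evaluate $D_i\cup H_i(a)$ for each $i$, and let $I$ be the set of indices with positive results. If $I$ is the label of a child $a'$, evaluate $a\setminus a'$. If this pool is negative, the round succeeds: activate $a'$ and delete the blocks $D_i$, $i\notin I$, from the queue. In every other case the round fails: examine all children of $a$ and all non-empty $D_i$.*

### 3.2 Consistency and Cost of the Proposed Method

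The following theorem holds for every design and every $p$ allowed by (2) (see Appendix A).

**Theorem 3.1.** *Suppose that A1 and A2 hold, together with one of the following:*

*(i) $s\to\infty$ and $\lambda=\log s$;*

*(ii) $\sigma^2k\lambda/\delta^2=o(q_1)$.*

*Then, with probability tending to one uniformly over $\mathcal M(s,\delta)$, the pooled ZKB method returns $j_*$ after at most $(1+25\varepsilon)q_*$ evaluations.*

Stopping at this budget gives a consistent search method.

### 3.3 Optimality of the Proposed Method

A criterion value has many digits, so it might carry far more than one bit about $j_*$. The next lemma gives nearly collinear designs for which it does not (see Appendix B).

**Lemma 3.1.** *Let $\boldsymbol\eta_1,\dots,\boldsymbol\eta_k$ be random $p$-vectors. Let $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_k\sim N_p(\boldsymbol0,\boldsymbol I_p)$ and $\boldsymbol W\sim W_p(n-k,\boldsymbol I_p)$ be independent of one another and of the $\boldsymbol\eta_\ell$. There is a function $\kappa$ such that, for every $J\subset\omega$, one can construct data following (1) given the $\boldsymbol\eta_\ell$, with these properties.*

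*(a) The true subset is $J\cup\{\ell:\boldsymbol\eta_\ell\ne\boldsymbol0\}$. Also $\delta_\ell\ge\delta$ for $\ell\in J$, and $\delta_\ell=\|\boldsymbol\eta_\ell\|^2$ for $\ell\notin J$.*

*(b) With probability at least $1-1/n$, simultaneously for all pools $j$,*

$$[K(j)]_b=\begin{cases}\kappa(\boldsymbol W)&(j\cap J\ne\emptyset),\\[2pt] \big[(n-k)\sum_{\ell\in j}(\boldsymbol\eta_\ell+\boldsymbol\zeta_\ell)'\boldsymbol W^{-1}(\boldsymbol\eta_\ell+\boldsymbol\zeta_\ell)\big]_b&(j\cap J=\emptyset).\end{cases}\tag{5}$$

When all $\boldsymbol\eta_\ell=\boldsymbol0$, the right side of (5) can be simulated from one group test on $j$. Thus a consistent search method with budget $q$ yields a randomized group testing procedure with $q$ tests, whose error probability tends to zero uniformly over $|J|\le s$. Adding weak signals $\boldsymbol\eta_\ell$ leads to the following bounds (see Appendix C).

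**Theorem 3.2.** *Suppose that A2 holds, and consider a consistent search method with budget $q$.*

*(i) $\liminf q/q_1\ge1$.*

*(ii) Under A1 and A3, $\liminf q/q_*\ge1$.*

*(iii) Under A1 and A3, $\liminf q/q_2\ge1$ even if the method receives exact values and is required to be consistent only for $\boldsymbol X=(\boldsymbol I_k,\boldsymbol O)'$.*

We say that the minimum budget is asymptotically $r$ if, for every fixed $\gamma>0$, some method with budget $(1+\gamma)r$ is consistent and none with budget $(1-\gamma)r$ is.

**Corollary 3.1.** *Suppose that A2 holds.*

*(i) If $\liminf\delta/n>0$, the minimum budget is asymptotically $s\log_2(k/s)$.*

*(ii) Under A1 and A3, it is asymptotically $q_*$.*

*(iii) Under A1, A3 and $q_2/q_1\to\infty$, it is asymptotically $q_2$, even for methods that know $\boldsymbol X$ and receive exact values.*

For (i), take $\lambda=\log q_1$ in Theorem 3.1(ii). Here $\sigma^2k/\delta^2=O(1)$, so $q_*=q_1$ eventually. The other assertions follow from the two theorems and (4).

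The bounds in Theorem 3.2(i) and (ii) use both the rounding and the fact that $\boldsymbol X$ is hidden. If either restriction is removed, we prove only the lower bound $q_2$.

### 3.4 When the ZKB Method Is Optimal

We now allow a positive proportion of true variables (see Appendix D).

**Theorem 3.3.** *Suppose that A1 holds and $s/k\to\rho\in[0,1]$. Put $\rho_0=(3-\sqrt5)/2$.*

*(i) If $\rho\ge\rho_0$, the minimum budget is asymptotically $k$. It is attained by the ZKB method that selects the positive singletons.*

*(ii) If $\rho<\rho_0$, there is a consistent search method whose budget satisfies $q/k\to(1+3\rho-\rho^2)/2<1$.*

Choosing pools sequentially is essential to these savings. Bay *et al.* (2022, Corollary 2.1) showed that pools fixed in advance need at least $(1-o(1))\min\{k,\ s\log_2s/\log2\}$ group tests to identify a uniformly random set of size $s\le k/2$. By Lemma 3.1, a consistent search method with pools fixed in advance therefore needs $(1-o(1))k$ evaluations whenever $s\log k/k\to\infty$.

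## 4 Numerical illustration

Under A1–A3, noise has no first-order cost as long as $\delta^2\ge4\sigma^2k\log s/q_1$. Below this value, $q_*$ is the solution of $q_*h(q_2/q_*)=q_1$ with $q_*<2q_2$. Table 1 compares it with $q_1+q_2$, the cost of doing the two tasks of Section 3.1 separately. The entries are computed from (3) and are not simulation results.

Table 1: Limiting numbers of evaluations relative to $q_1$

| $x_*$ | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|---|
| $q_2/q_1$ | 0.500 | 0.618 | 0.794 | 1.108 | 1.919 |
| $q_*/q_1$ | 1.000 | 1.030 | 1.135 | 1.385 | 2.132 |
| $(q_1+q_2)/q_1$ | 1.500 | 1.618 | 1.794 | 2.108 | 2.919 |

For example, let $p\asymp k\asymp n$, $s\asymp n^a$ and $\delta\asymp n^\gamma$, with $0<a<1$ and $1/2<\gamma\le1$. The minimum is then of order $n^{\max\{a,\,2-2\gamma\}}\log n$, compared with order $n$ for the ZKB method.

# Appendix

## A Proof of Theorem 3.1

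Put $\boldsymbol{\mathcal E}=(\boldsymbol Y-\boldsymbol X\boldsymbol\Theta)\boldsymbol\Sigma^{-1/2}$, $\boldsymbol W=\boldsymbol{\mathcal E}'(\boldsymbol I_n-\boldsymbol P_\omega)\boldsymbol{\mathcal E}$ and $\boldsymbol\Omega=(N-2)\boldsymbol W^{-1}$. Then $\boldsymbol W\sim W_p(n-k,\boldsymbol I_p)$ is independent of $\boldsymbol P_\omega\boldsymbol{\mathcal E}$. For a non-random orthogonal projection $\boldsymbol\Pi$ of rank $m$ onto a subspace of the column space of $\boldsymbol X$, define

$$V(\boldsymbol\Pi)=\mathrm{tr}\{\boldsymbol\Omega(\boldsymbol M+\boldsymbol{\mathcal E})'\boldsymbol\Pi(\boldsymbol M+\boldsymbol{\mathcal E})\}-mp.$$

This is additive in $\boldsymbol\Pi$, and $V(\boldsymbol\Pi_j)=V(j)$. If $j\subset j'$, then $\boldsymbol\Pi_{j'}-\boldsymbol\Pi_j$ is a projection of rank $|j'|-|j|$. If $j$ misses $j_*$, then $\boldsymbol\Pi_j\boldsymbol M=\boldsymbol O$. We need the following lemma, proved in Appendix E.

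**Lemma A.1.** *Suppose that A1 holds, $\lambda\to\infty$ and $\lambda\le\log k$. There is an event $\mathcal G$, determined by $\boldsymbol W$, with $P(\mathcal G)\to1$. Uniformly on $\mathcal G$, the eigenvalues of $\boldsymbol\Omega$ are bounded away from $0$ and $\infty$, $\mathrm{tr}\,\boldsymbol\Omega\sim p$, and $2\,\mathrm{tr}\,\boldsymbol\Omega^2\sim\sigma^2$. For large $n$ and every $\boldsymbol\Pi$ of rank $1\le m\le\delta^2/(2\sigma^2\lambda)$:*

*(a) if $m=1$ and $\|\boldsymbol\Pi\boldsymbol M\|^2\ge\delta$, then $P(V(\boldsymbol\Pi)<(1-\varepsilon)\delta)\le3k^{-3}$;*

*(b) if $\varepsilon\le x\le1$, then $P(V(\boldsymbol\Pi)<-x\delta,\ \mathcal G)\le\exp\{-(1-\varepsilon)x^2\delta^2/(2m\sigma^2)\}$;*

*(c) if $\boldsymbol\Pi\boldsymbol M=\boldsymbol O$, then $P(V(\boldsymbol\Pi)>\varepsilon\delta,\ \mathcal G)\le\exp\{-\varepsilon^2\delta^2/(4m\sigma^2)\}+k^{-3}$.*

All bounds below are uniform over $\mathcal M(s,\delta)$.

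**Simultaneous bounds.** Condition on the random ordering. There are at most $2k$ nodes, and a node $a$ at depth $i\ge0$ satisfies $|a|-1<m_0/g^i$. Let $\mathcal H$ consist of the small nodes $a$, their sets $H_i(a)$, and the sets $a\setminus a'$ for their children $a'$. Then $|\mathcal H|=O(k)$. Call a node *noisy* if it misses $j_*$ and $|V(a)|>\varepsilon\delta$. We show that the following hold with probability tending to one.

(P1) Every node $a$ meeting $j_*$ has $V(a)\ge5\varepsilon\delta$.

(P2) Let $D$ be a block or empty, and let $H\in\mathcal H$. The increment $V(D\cup H)-V(D)$ is at least $-\varepsilon\delta$. It is at most $\varepsilon\delta$ if $D\cup H$ misses $j_*$. It is at least $(1-2\varepsilon)\delta$ if $H$ meets $j_*$ and $D$ does not.

(P3) There are $o(G)$ noisy nodes.

For (P1), take $\ell\in a\cap j_*$ and write $V(a)=V(\{\ell\})+V(\boldsymbol\Pi_a-\boldsymbol\Pi_{\{\ell\}})$. Apply (a) to the first term and (b), with $x=1-6\varepsilon$, to the second. Since $(1-\varepsilon)(1-6\varepsilon)^2\ge(1+\varepsilon)(1-14\varepsilon)$, the probability of failure on $\mathcal G$ is at most

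$$3sk^{-3}+s\sum_{i\ge0}\exp\{-(1+\varepsilon)\lambda g^i\}\to0.$$

For (P2), the projection $\boldsymbol\Pi_{D\cup H}-\boldsymbol\Pi_D$ has rank at most $\min\{m_0,m_1\}$. By (b) and (c), each of the first two assertions fails on $\mathcal G$ with probability $O(k^{-3})$. For the third, choose $\ell\in H\cap j_*$ and split off the rank-one projection $\boldsymbol\Pi_{D\cup\{\ell\}}-\boldsymbol\Pi_D$. Because $\boldsymbol\Pi_D\boldsymbol M=\boldsymbol O$, its non-centrality is $\|\boldsymbol\Pi_{D\cup\{\ell\}}\boldsymbol M\|^2\ge\delta_\ell\ge\delta$. Apply (a) to it and (b) to the remainder. A union bound over the $O(k^2)$ pairs $(D,H)$ gives (P2).

For (P3), no small node is noisy, by (P2) with $D=\emptyset$. At depth $i$ there are at most $Gg^i$ large nodes, each of size at most $2m_0/g^i$. By (b) and (c), the expected number of noisy large nodes on $\mathcal G$ is at most

$$2G\sum_{i\ge0}g^i\exp(-\varepsilon^2\lambda g^i/4)+2k^{-2}=o(G).$$

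Markov's inequality gives (P3).

**Correctness.** Assume (P1)–(P3). Since $2^{-b}pk\le1$, for large $n$ a pool is positive if $V\ge4\varepsilon\delta$ and negative if $V\le2\varepsilon\delta$. Call a block *regular* if it misses $j_*$ and is not noisy. For $H\in\mathcal H$ we obtain three facts.

- A node meeting $j_*$ is positive. A positive node meets $j_*$ or is noisy.
- If a block $D$ meets $j_*$, then $D\cup H$ is positive.
- If $D$ is regular or empty, then $D\cup H$ is positive exactly when $H$ meets $j_*$.

By induction, every true variable always lies in a queued block, in an active node or in $\hat j$, and every active small node meets $j_*$. Each node is activated at most once, so the method terminates. Singletons are small, and hence $\hat j=j_*$.

**Number of evaluations.** Put $d=\lceil\log_gm_0\rceil$. Rounds occur only at non-singleton nodes meeting $j_*$, so their number $R$ is at most $sd$. A round costs at most $t+1$ evaluations, plus at most $g+t$ if it fails.

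A round succeeds if its blocks are regular and only one child meets $j_*$. At most $s$ nodes have two or more children meeting $j_*$. An irregular block takes part in at most one failed round, since it then leaves the queue. Thus there are at most $2s+o(G)$ failures.

Large nodes occur only at depths with $g^i<m_0/m_1$. Since $\log k\le\lambda+\log(k/s)$, we have $m_0/m_1=O(\log k/\lambda)=O(\log(k/s))$. Hence $O(s\log\log(k/s))+o(G)$ large nodes are activated, each costing at most $g$ evaluations. If Step 1 is executed $Q_0$ times, the total cost is at most

$$Q_0+(t+1)R+o(q_1+G).\tag{A.1}$$

Put $y=1-w/t$ and $\bar q=\max\{tsd,G/y\}$. We claim that

$$Q_0+tR\le\bar q+o_p(q_*).\tag{A.2}$$

In case (ii) of the theorem this is immediate, because $Q_0\le G=o(q_1)$.

In case (i), $G\ge s\to\infty$. Consider the moment just before the last execution of Step 1 at which the queue holds at least $t$ blocks. Let the queue then hold $\theta G$ blocks. Let $R_1$ and $R_2$ count the rounds before and after this moment. Each earlier round removed at least $t-w$ blocks, and Step 1 is executed at most $t$ more times. Therefore

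$$Q_0+(t-w)R_1\le(1-\theta)G+t.$$

No node is active at this moment, so all later rounds take place inside the queued blocks. By induction, the queue always consists of at most $t$ blocks followed by a final segment of the original order.

The number $\nu(r)$ of true variables in the last $r$ positions of the random ordering is hypergeometric, with variance at most $s$. Chebyshev's inequality on a finite grid and monotonicity in $r$ give $\max_r\big|\nu(r)-r|j_*|/k\big|=o_p(s)$. Since $m_0/k\le1/s\to0$, the queued blocks contain at most $\theta s+o_p(s)$ true variables. Thus $R_2\le\theta sd+o_p(sd)$, and

$$Q_0+tR\le(1-\theta)G+\theta(t-w)sd+wsd+o_p(q_1).$$

Both $G$ and $(t-w)sd$ are at most $y\bar q$, and $wsd\le(1-y)\bar q$. This proves (A.2).

Finally, $1/2\le y\le\min\{x_*,1-\varepsilon\}$ and $y\ge(1-4\varepsilon)x_*$. Hence

$$\log_2g\ge th(y)-\log_2(t+1)\ge(1-\varepsilon)th(x_*).$$

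Together with the definition of $m_0$, this gives

$$tsd\le\frac{q_*}{1-\varepsilon}+o(q_*),\qquad\frac Gy\le\frac{q_*}{(1-14\varepsilon)(1-4\varepsilon)}+o(q_*).$$

Since $R\le sd\le\varepsilon\bar q$, (A.1) is at most $(1+\varepsilon)q_*/(1-18\varepsilon)+o_p(q_*)$. For $\varepsilon\le1/100$ the coefficient is less than $1+25\varepsilon$. □

## B Proof of Lemma 3.1

Let $\boldsymbol e_\ell$ be the standard basis of $\mathbb R^n$, let $\boldsymbol v\in\mathbb R^p$ be a unit vector, and let $L$ be a power of two. Put $\boldsymbol u=|J|^{-1/2}\sum_{\ell\in J}\boldsymbol e_\ell$, with $\boldsymbol u=\boldsymbol0$ if $J=\emptyset$. Define $\boldsymbol Z=(\boldsymbol z_1,\dots,\boldsymbol z_k)$ by

$$\boldsymbol z_\ell=\boldsymbol u+L^{-1}\boldsymbol e_\ell\quad(\ell\in J),\qquad\boldsymbol z_\ell=\boldsymbol e_\ell\quad(\ell\notin J).$$

These vectors form a basis of the span of $\boldsymbol e_1,\dots,\boldsymbol e_k$. Set

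$$\boldsymbol X=\boldsymbol Z(\boldsymbol Z'\boldsymbol Z)^{-1},\quad\boldsymbol\Sigma=\boldsymbol I_p,\quad\boldsymbol M=L\boldsymbol u\boldsymbol v'+\sum_{\ell\notin J}\boldsymbol e_\ell\boldsymbol\eta_\ell',\quad\boldsymbol\Theta=\boldsymbol Z'\boldsymbol M.$$

Then $\boldsymbol X\boldsymbol\Theta=\boldsymbol M$. Let $\boldsymbol Y=\boldsymbol M+\boldsymbol{\mathcal E}$, where the standard normal matrix $\boldsymbol{\mathcal E}$ has first $k$ rows $\boldsymbol\zeta_\ell'$ and its other rows generate $\boldsymbol W$.

Since $\boldsymbol Z'\boldsymbol X=\boldsymbol I_k$, the matrix $\boldsymbol\Pi_j$ projects onto the span of $\{\boldsymbol z_\ell:\ell\in j\}$. This gives the second line of (5), and $\delta_\ell=\|\boldsymbol\eta_\ell\|^2$ for $\ell\notin J$.

If $\ell\in j\cap J$, then $\|\boldsymbol u-\boldsymbol\Pi_j\boldsymbol u\|\le\|\boldsymbol u-\boldsymbol z_\ell\|=1/L$. In particular, $\delta_\ell\ge L^2-1$. Let $L\to\infty$ with $n$ fixed. For every $j$ meeting $J$, we have $L^{-1}\boldsymbol\Pi_j\boldsymbol Y\to\boldsymbol u\boldsymbol v'$, and so

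$$L^{-2}K(j)\to\kappa_0=(n-k)\boldsymbol v'\boldsymbol W^{-1}\boldsymbol v.$$

The map $[\cdot]_b$ commutes with multiplication by powers of two and is locally constant off a countable set. Since $\kappa_0$ has a density, almost surely $[K(j)]_b=L^2[\kappa_0]_b$ for all large $L$. There are finitely many pairs $(J,j)$, so one sufficiently large $L$ gives (a) and (b), with $\kappa(\boldsymbol W)=L^2[\kappa_0]_b$. □

## C Proof of Theorem 3.2

A procedure with $q$ group tests identifies a uniformly random $s$-element set with probability at most $2^q/\binom ks\le2^{q-q_1}$. With Lemma 3.1, this proves (i).

For (ii) we use the following lemma, proved in Appendix F.

**Lemma C.1.** *Suppose that $p/\log k\to\infty$, and fix $\varepsilon\in(0,1)$. Let $T=\sum_{i=1}^pc_iZ_i^2$, where the $Z_i$ are independent standard normal variables and the $c_i$ are bounded away from $0$ and $\infty$. Then there is a probability law $\mathcal R$ such that the law of $T$ is within total variation distance $O(k^{-2})$ of*

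$$(1-\varepsilon)N\big(E[T],(1-\varepsilon)\mathrm{Var}(T)\big)+\varepsilon\mathcal R.$$

**Prior distribution.** Put $s_2=\lceil s/\log s\rceil$, $s_1=s-s_2$, $\pi=s_2/(2k)$ and $\tau=(1+\varepsilon)\delta/p$. Let $J$ be a uniformly random $s_1$-element set. Independently, let $\xi_1,\dots,\xi_k$ be independent Bernoulli$(\pi)$ variables. Given these, draw independent $\boldsymbol\eta_\ell\sim N_p(\boldsymbol0,\xi_\ell\tau\boldsymbol I_p)$.

By A3, with probability tending to one, $\sum_\ell\xi_\ell\le s_2$ and $\|\boldsymbol\eta_\ell\|^2\ge\delta$ whenever $\xi_\ell=1$. The model of Lemma 3.1 then belongs to $\mathcal M(s,\delta)$. Hence the method, when answered by the right side of (5), returns $J\cup\{\ell:\xi_\ell=1\}$ with probability tending to one. We may fix its randomization and a value of $\boldsymbol W$ in the event $\mathcal G$ of Lemma A.1 for which this remains true.

Call an evaluation *free* if its pool misses $J$. Other evaluations return a fixed number. A free evaluation returns a function of $\sum_{\ell\in j}T_\ell$, where $T_\ell=(\boldsymbol\eta_\ell+\boldsymbol\zeta_\ell)'\boldsymbol\Omega(\boldsymbol\eta_\ell+\boldsymbol\zeta_\ell)$.

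**Reduction to normal shifts.** Put $T_\ell^0=\boldsymbol\zeta_\ell'\boldsymbol\Omega\boldsymbol\zeta_\ell$. Given $\xi_\ell=1$, $T_\ell$ has the law of $(1+\tau)T^0_\ell$. The gamma distribution is self-decomposable: for $z\ge0$,

$$\Big\{\frac{1+2z}{1+2(1+\tau)z}\Big\}^{1/2}=\exp\Big\{-\int_0^\infty(1-e^{-zr})\frac{e^{-r/(2+2\tau)}-e^{-r/2}}{2r}\,dr\Big\},$$

and the right side is a compound Poisson Laplace transform. Applying this to each eigenvalue of $\boldsymbol\Omega$, we may write $T_\ell=T_\ell^0+\xi_\ell U_\ell$, where the $U_\ell$ are identically distributed and all the components are independent. Comparing means and variances gives

$$E[U_\ell^2]=(\tau\,\mathrm{tr}\,\boldsymbol\Omega)^2+2(2\tau+\tau^2)\,\mathrm{tr}\,\boldsymbol\Omega^2=\{(1+\varepsilon)^2+o(1)\}\delta^2.\tag{C.1}$$

Now replace the law of each $T_\ell^0$ by the mixture in Lemma C.1, extending the method arbitrarily to negative sums. This changes probabilities by $O(1/k)$. Call $\ell$ *normal* if its draw comes from the normal component, whose variance is $\sigma_1^2\sim(1-\varepsilon)\sigma^2$.

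Let $e_n\to0$ be the error probability in this experiment. Pad each run with empty pools to exactly $q$ evaluations, and write the expected number of free evaluations as $xq$.

**Information about $J$.** By concavity of $h$, the binary string recording which evaluations are free has entropy at most $qh(x)$. The collection $(\xi_\ell,T_\ell)_{\ell\in\omega}$ is independent of $J$, and together with this string it determines $\hat j$. A correct $\hat j$ determines $J$ except for $J\cap\{\ell:\xi_\ell=1\}$, whose conditional entropy is at most $\pi k\le s$. Fano's inequality gives

$$(1-e_n)\log_2\binom k{s_1}\le qh(x)+s+1.$$

Therefore

$$qh(x)\ge(1-o(1))q_1.\tag{C.2}$$

**Information about the weak signals.** As in Castro (2014), we compare models that differ in one variable. Let $C_\ell$ be the event that $\ell$ is normal and $\ell\notin J$. Its probability $\beta$ tends to $1-\varepsilon$.

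Let $\mathcal I_\ell$ consist of $J$, the $\xi_i$ for $i\ne\ell$, all the $U_i$, the set of normal indices, and the $T_i^0$ for non-normal $i$. For $r=0,1$, let $P_{\ell,r}$ be the joint law of $\mathcal I_\ell$ and the exact sums in the free evaluations, given $C_\ell$ and $\xi_\ell=r$. The law of $\mathcal I_\ell$ is the same for both values of $r$.

Given $\mathcal I_\ell$, the $T_i$ with normal indices form a Gaussian vector with covariance $\sigma_1^2\boldsymbol I$. Its means for $r=0$ and $r=1$ differ only in coordinate $\ell$, by $U_\ell$. Each free evaluation gives a linear functional of this vector, chosen from the past.

Orthonormalize these functionals in order, discarding dependent ones, as is usual in adaptive sparse recovery (Price and Woodruff, 2013). Call the resulting vectors $\boldsymbol a_1,\boldsymbol a_2,\dots$, extended by zeros at the non-normal indices. Given the past, the observation along $\boldsymbol a_i$ is normal with variance $\sigma_1^2$, and its two means differ by $U_\ell a_{i\ell}$.

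Put $\Gamma_\ell=\sum_ia_{i\ell}^2$. Then $\sum_\ell\Gamma_\ell$ is at most the number of free evaluations. When $\xi_\ell=0$, $U_\ell$ is independent of $\Gamma_\ell$. The chain rule for Kullback–Leibler divergence therefore gives

$$\sum_\ell\mathrm{KL}(P_{\ell,0}\|P_{\ell,1})=\frac{E[U_1^2]}{2\sigma_1^2}\sum_\ell E[\Gamma_\ell\mid C_\ell,\xi_\ell=0]\le\frac{E[U_1^2]\,xq}{2\sigma_1^2\beta(1-\pi)}.\tag{C.3}$$

For the opposite bound, let $F_\ell$ be the event $\hat j=J\cup\{i\ne\ell:\xi_i=1\}$. Uniformly in $\ell$,

$$P_{\ell,0}(F_\ell)\ge1-\frac{e_n}{\beta(1-\pi)}=1-o(1).$$

On $F_\ell\cap C_\ell\cap\{\xi_\ell=1\}$ the method misses exactly the variable $\ell$. These events are thus disjoint, and $\sum_\ell P_{\ell,1}(F_\ell)\le1/(\beta\pi)$. Using $\mathrm{KL}(P\|P')\ge P(F)\log\{1/P'(F)\}-\log2$ and Jensen's inequality, we obtain

$$\frac1k\sum_\ell\mathrm{KL}(P_{\ell,0}\|P_{\ell,1})\ge(1-o(1))\log(\beta\pi k)-\log2=(1-o(1))\log s.$$

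With (C.1) and (C.3), this gives

$$xq\ge(1-o(1))\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^2q_2.\tag{C.4}$$

By (C.2), $x<1$. Both (C.2) and (C.4) remain valid with $\max\{x,1/2\}$ in place of $x$. Letting $\varepsilon\downarrow0$ proves (ii).

For (iii), take $J=\emptyset$. Then $\boldsymbol X=(\boldsymbol I_k,\boldsymbol O)'$ and every evaluation is free. The proof of (C.4) allowed exact sums, so it applies with $x=1$. □

## D Proof of Theorem 3.3

**Upper bounds.** Divide $\omega$ at random into ordered pairs, treating a leftover variable alone. Apply Lemma A.1 with $\lambda=\log k$, as in (P2). With probability tending to one, each singleton and each of these pairs is positive exactly when it meets $j_*$. In particular, the ZKB method is consistent.

For (ii) we use the pair rule of Ungar (1960). Evaluate the pair. If it is positive, evaluate its first element. If that is negative, select the second element; otherwise select the first and evaluate the second. The cost is monotone in $j_*$, so it suffices to count for $|j_*|=s$. Its mean is

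$$\frac k2\{1+(2\rho-\rho^2)+\rho\}+o(k),$$

and its variance is $o(k^2)$. Since $1+3\rho-\rho^2<2$ for $\rho<\rho_0$, (ii) follows.

**Lower bound.** Ungar's theorem states the following. If $k'$ items are independently defective with probability $\rho'>\rho_0$, every error-free sequential group testing procedure uses at least $k'$ tests on average.

Suppose that $\rho\ge\rho_0$. Fix $\rho'\in(\rho_0,1/2)$ and put $k'=\lfloor k(\rho_0/\rho')^2\rfloor$. Let $J$ contain each of the first $k'$ variables independently with probability $\rho'$. Then $P(|J|\le s)\to1$. By Lemma 3.1, after fixing the randomization, a consistent method with budget $q$ gives a deterministic procedure on $k'$ items with $q$ group tests and error probability $e_n\to0$.

After it returns $\hat J$, test the complement of $\hat J$. Call the run *certified* if this test is negative and each $\ell\in\hat J$ is the only element of $\hat J$ in some positive pool. A certified run is correct.

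Suppose that $\hat J=J$ but the run is not certified. Then some $\ell\in J$ is never the only defective in a pool; it is a disguised item in the sense of Aldridge (2019). On the input $J\setminus\{\ell\}$, the procedure sees the same outcomes and wrongly returns $J$. The map $J\mapsto J\setminus\{\ell\}$ is therefore injective. It does not decrease probability, since $\rho'<1/2$. Hence uncertified runs have probability at most $2e_n$.

Testing every item individually after an uncertified run gives an error-free procedure. Ungar's theorem yields $q+1+2e_nk'\ge k'$. Letting $\rho'\downarrow\rho_0$ proves (i). □

## E Proof of Lemma A.1

By (2), $\limsup p/(n-k)<1$. Consider a subsequence along which $p/(n-k)\to y$. The extreme eigenvalues of $\boldsymbol W/(n-k)$ converge in probability to $(1\pm\sqrt y)^2$. By the Marchenko–Pastur law, the average of its inverse squared eigenvalues converges to $(1-y)^{-3}$ (Bai and Silverstein, 2010). When $y=0$, all its eigenvalues tend to one. This proves the assertions on the eigenvalues and on $\mathrm{tr}\,\boldsymbol\Omega^2$.

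The inverse Wishart moments (von Rosen, 1988) give

$$E[\mathrm{tr}\,\boldsymbol\Omega]=p,\qquad\mathrm{Var}(\mathrm{tr}\,\boldsymbol\Omega)=\frac{2p(n-k-1)}{(N-1)(N-4)}=O(p/n).$$

We may thus include $|\mathrm{tr}\,\boldsymbol\Omega-p|\le\lambda^{1/4}\sqrt{p/n}$ in the definition of $\mathcal G$. Since $m\le n$ and $p\le\sigma^2$, on $\mathcal G$ we have

$$m|\mathrm{tr}\,\boldsymbol\Omega-p|\le\lambda^{1/4}\sqrt{mp}\le\lambda^{-1/4}\delta=o(\delta).\tag{E.1}$$

Let $Z=\sum_ic_i(Z_i^2-1)$, with $c_i\ge0$ and independent standard normal $Z_i$. Laurent and Massart (2000, Lemma 1) proved that

$$P(Z\le-2\|\boldsymbol c\|_2\sqrt z)\le e^{-z},\qquad P(Z\ge2\|\boldsymbol c\|_2\sqrt z+2\|\boldsymbol c\|_\infty z)\le e^{-z}.\tag{E.2}$$

Suppose that $\boldsymbol\Pi\boldsymbol M=\boldsymbol O$, and condition on $\boldsymbol W$ in $\mathcal G$. By (E.1), $V(\boldsymbol\Pi)=Z+o(\delta)$, with $\|\boldsymbol c\|_2^2\sim m\sigma^2/2$ and $\|\boldsymbol c\|_\infty=O(1)$. The first bound in (E.2) gives (b). The second, with $z=\min\{\varepsilon^2\delta^2/(4m\sigma^2),3\log k\}$, gives (c), because $\log k=o(\delta)$.

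Shifting a centered normal vector cannot increase the probability of a symmetric convex set (Anderson, 1955). Hence (b) also holds when $\boldsymbol\Pi\boldsymbol M\ne\boldsymbol O$.

For (a), Hotelling's representation gives $V(\boldsymbol\Pi)=(N-2)u/v-p$, with independent $u\sim\chi^2(p;\|\boldsymbol\Pi\boldsymbol M\|^2)$ and $v\sim\chi^2(N)$ (see Oda and Yanagihara, 2019, Appendix F). By stochastic monotonicity, we may take the non-centrality to be $\delta$. By (E.2) and the normal tail bound, with probability at least $1-3k^{-3}$,

$$u\ge p+\delta-O\big(\sqrt{(p+\delta)\log k}\big),\qquad\frac v{N-2}\le1+O\big(\sqrt{\log k/n}\big).$$

By A1, these imply $V(\boldsymbol\Pi)\ge\delta-o(\delta)$. □

## F Proof of Lemma C.1

Let $f$ and $\Lambda$ be the density and cumulant generating function of the standardized $T$. Put $a_i=c_i/\sqrt{\mathrm{Var}(T)}\asymp p^{-1/2}$. Uniformly for $|z|\le3\sqrt{\log k}$,

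$$\Lambda''(z)=\sum_i\frac{2a_i^2}{(1-2za_i)^2}=1+o(1).$$

For $|x|\le2\sqrt{\log k}$ there is therefore a $z=(1+o(1))x$ with $\Lambda'(z)=x$, and $zx-\Lambda(z)=(1+o(1))x^2/2$.

Exponential tilting gives $f(x)=e^{\Lambda(z)-zx}f_z(0)$, where $f_z$ is the density of $\sum_ia_i(1-2za_i)^{-1}(Z_i^2-1)$. Along any sequence of such $z$, the characteristic function of this sum converges to $e^{-\theta^2/2}$. For some constant $c'>0$ and all $p\ge4$, its modulus is at most

$$(1+c'\theta^2/p)^{-p/4}\le(1+c'\theta^2/4)^{-1}.$$

Fourier inversion and dominated convergence give $f_z(0)\to(2\pi)^{-1/2}$ uniformly.

Let $\phi$ be the $N(0,1-\varepsilon)$ density. For large $n$, we conclude that $f\ge(1-\varepsilon)\phi$ on $B=\{|x|\le2\sqrt{\log k}\}$. The mass of $\phi$ outside $B$ is at most $2k^{-2}$. Taking $\mathcal R$ proportional to $f-(1-\varepsilon)\phi1_B$, and undoing the standardization, proves the lemma. □

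## References

[1] Aldridge, M. (2019). Individual testing is optimal for nonadaptive group testing in the linear regime. *IEEE Trans. Inform. Theory*, **65**, 2058–2061.

[2] Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, **6**, 170–176.

[3] Bai, Z., Choi, K. P., Fujikoshi, Y. & Hu, J. (2023). KOO approach for scalable variable selection problem in large-dimensional regression. arXiv:2303.17230.

[4] Bai, Z., Fujikoshi, Y. & Hu, J. (2018). Strong consistency of the AIC, BIC, $C_p$ and KOO methods in high-dimensional multivariate linear regression. arXiv:1810.12609.

[5] Bai, Z. & Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices* (2nd ed.). Springer, New York.

[6] Bay, W. H., Price, E. & Scarlett, J. (2022). Optimal non-adaptive probabilistic group testing in general sparsity regimes. *Inf. Inference*, **11**. arXiv:2006.01325.

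[7] Castro, R. M. (2014). Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli*, **20**, 2217–2246.

[8] Dorfman, R. (1943). The detection of defective members of large populations. *Ann. Math. Statist.*, **14**, 436–440.

[9] Gebhard, O., Hahn-Klimroth, M., Parczyk, O., Penschuck, M., Rolvien, M., Scarlett, J. & Tan, N. (2022). Near-optimal sparsity-constrained group testing: improved bounds and algorithms. *IEEE Trans. Inform. Theory*, **68**. arXiv:2004.11860.

[10] Hwang, F. K. (1972). A method for detecting all defective members in a population by group testing. *J. Amer. Statist. Assoc.*, **67**, 605–608.

[11] Laurent, B. & Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, **28**, 1302–1338.

[12] Malloy, M. L. & Nowak, R. D. (2014). Sequential testing for sparse recovery. *IEEE Trans. Inform. Theory*, **60**, 7862–7873.

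[13] Meinshausen, N. (2008). Hierarchical testing of variable importance. *Biometrika*, **95**, 265–278.

[14] Nagai, I., Yanagihara, H. & Satoh, K. (2012). Optimization of ridge parameters in multivariate generalized ridge regression by plug-in methods. *Hiroshima Math. J.*, **42**, 301–324.

[15] Nishii, R., Bai, Z. D. & Krishnaiah, P. R. (1988). Strong consistency of the information criterion for model selection in multivariate analysis. *Hiroshima Math. J.*, **18**, 451–462.

[16] Oda, R. & Yanagihara, H. (2019). A fast and consistent variable selection method for high-dimensional multivariate linear regression with a large number of explanatory variables. Preprint, Hiroshima University. Published in *Electron. J. Statist.*, **14** (2020), 1386–1412.

[17] Price, E. & Woodruff, D. P. (2013). Lower bounds for adaptive sparse recovery. In *Proc. 24th ACM-SIAM Symposium on Discrete Algorithms*.

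[18] Ungar, P. (1960). The cutoff point for group testing. *Comm. Pure Appl. Math.*, **13**, 49–54.

[19] von Rosen, D. (1988). Moments for the inverted Wishart distribution. *Scand. J. Statist.*, **15**, 97–109.

[20] Watson, G. S. (1961). A study of the group screening method. *Technometrics*, **3**, 371–388.

[21] Zhao, L. C., Krishnaiah, P. R. & Bai, Z. D. (1986). On detection of the number of signals in presence of white noise. *J. Multivariate Anal.*, **20**, 1–25.

[22] Zhou, Y., Porwal, U., Zhang, C., Ngo, H. Q., Nguyen, X., Ré, C. & Govindaraju, V. (2014). Parallel feature selection inspired by group testing. In *Advances in Neural Information Processing Systems 27*.
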